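\documentclass[letterpaper,11pt]{amsart}
\title{Cyclic Gaussian Conditional Independence Rules Can Recognize the Large Primes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\zz}{\mathbb{Z}}
\newcommand{\nn}{\mathbb{N}}
\newcommand{\qq}{\mathbb{Q}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\DeclareMathOperator{\Gram}{Gram}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{abstract}
A cyclic rule asserts that the shifts modulo $n$ of a fixed finite list of conditional independence statements imply one further statement. Sullivant gave such a rule which holds for regular Gaussian vectors of every length $n \geq 4$. We determine, up to finitely many values of $n$, the sets of lengths at which a cyclic rule can fail for regular Gaussians. If no statement conditions on more than one variable, they are the finite unions of sets $d\nn$. In general they are the sets of periods of semialgebraic relations defined over $\qq$, and two conditioning variables suffice. In particular, there is a rule which holds for large $n$ if and only if $n$ is prime. Even with one conditioning variable, no algorithm decides whether a rule holds for all large $n$.
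\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Introduction}

Conditional independence has no finite axiomatization, either for discrete random variables \cite{Studeny} or for Gaussian ones \cite{Simecek, Sullivant}. Sullivant's proof rests on the fact that, for a regular Gaussian vector of length $n \geq 4$, the $n$ cyclic shifts of $X_1 \ind X_2 \mid X_3$ imply $X_1 \ind X_2$. A single pattern thus gives a valid implication for every $n$. We ask what happens for other patterns: how can the truth of such an implication depend on $n$?

A \emph{cyclic rule} $\cR = (\cT, s)$ of \emph{width} $w$ consists of a set $\cT$ of premises and a conclusion $s$, all of them statements $a \ind b \mid C$ with $C \subseteq [w]$ and distinct $a, b \in [w] \setminus C$. Its \emph{order} is the largest size of a conditioning set in $\cT \cup \{s\}$. For $n > 2w$, let $\cT_n$ be the set of all shifts of the premises modulo $n$. The rule \emph{holds at $n$} if every regular Gaussian vector $(X_1, \ldots, X_n)$ that satisfies $\cT_n$ also satisfies $s$. In that case $\cT_n$ implies every shift of $s$. Let $F(\cR)$ be the set of $n > 2w$ at which the rule fails. Sullivant's rule has order one and $F(\cR) = \emptyset$.

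Let $\nn = \{1, 2, \ldots\}$. A sequence $x$ indexed by $\zz$ is \emph{$n$-periodic} if $x(i+n) = x(i)$ for all $i$; we do not ask that $n$ be minimal. A \emph{period set} is a set of the form
$$\{ n \in \nn : \mbox{some $n$-periodic sequence $x$ has } (x(i), x(i+1)) \in Z \mbox{ for all } i \},$$
where $Z \subseteq \rr^m \times \rr^m$ is a semialgebraic set defined over $\qq$. We write $F \approx F'$ if the sets $F$ and $F'$ differ in finitely many elements. Our main theorem answers the question.

\begin{thm} \label{thm:main}
Let $F \subseteq \nn$.
\begin{enumerate}
\item There is a cyclic rule $\cR$ of order at most one with $F(\cR) \approx F$ if and only if $F \approx d_1 \nn \cup \cdots \cup d_k \nn$ for some $k \geq 0$ and $d_1, \ldots, d_k \in \nn$.
\item There is a cyclic rule $\cR$ with $F(\cR) \approx F$ if and only if $F \approx \Pi$ for some period set $\Pi$. The rule can then be taken to have order at most two.
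\end{enumerate}
In both parts the conclusion of the rule can be taken to be $1 \ind 2$.
\end{thm}

\begin{cor} \label{cor:primes}
There is a cyclic rule of order two, with conclusion $1 \ind 2$, which holds at $n > 2w$ if and only if $n$ is prime. No rule of order at most one has this property. There is also a rule of order at most two which holds at $n > 2w$ if and only if $2^n - 1$ is prime.
\end{cor}

Rules of order one are given by monomial and binomial equations, and part (1) says that their behavior is eventually periodic in $n$. However, this behavior cannot be computed from the rule.

\begin{thm} \label{thm:undec}
From a two-counter machine one can compute a cyclic rule, with all premises of the form $a \ind b \mid c$ and with conclusion $1 \ind 2$, which holds at every $n > 2w$ if the machine does not halt, and fails at all large $n$ if it does. Hence it is undecidable whether a rule of this form holds at all $n > 2w$, or at all large $n$.
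\end{thm}

The closest earlier results concern a given number of variables. Chv\'atal, Mat\'u\v{s} and Zw\'ol\v{s} \cite{CMZ} take logarithms of correlations to reduce patterns of statements $a \ind b \mid c$ among positively correlated events to linear programming, and we use the same device. Boege \cite{Boege} encodes polynomial systems by Gaussian independence and dependence constraints, and shows that Gaussian implication is polynomial-time equivalent to the existential theory of the reals. In particular, whether a rule holds at any one $n$ is decidable. For discrete variables with unbounded state spaces, single implications are already undecidable \cite{KY, Li}. Our encoding follows the same plan as Boege's, but uses different gadgets, because all premises must be invariant under a transitive cyclic group and the only dependence available is the negated conclusion.

The proofs have three ingredients. We store sequences of numbers along the diagonals of a correlation matrix, and make the premises do arithmetic with them. For order one, we use Hadamard products, as in \cite{Matus, Sullivant}, to find a solution of bounded period underneath any counterexample, and we lengthen the counterexample by splicing it into that solution. For undecidability, we bound the run of a machine from above by one periodic linear program and from below by a dual one.

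%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{The Proofs}

A Gaussian vector with positive definite covariance matrix $\Sigma$ satisfies $a \ind b \mid C$ if and only if $\det \Sigma_{\{a\} \cup C, \{b\} \cup C} = 0$ \cite{Sullivant}. In terms of the correlations $\rho_{ab} \in (-1,1)$, this gives
\begin{equation} \label{eq:dict}
\begin{aligned}
a \ind b \quad &\Longleftrightarrow \quad \rho_{ab} = 0, \\
a \ind b \mid c \quad &\Longleftrightarrow \quad \rho_{ab} = \rho_{ac}\rho_{bc}, \\
a \ind b \mid cd \quad &\Longleftrightarrow \quad \rho_{ab} = \rho_{ac}\rho_{bc} + \rho_{ad}\rho_{bd}, \quad \mbox{provided } \rho_{cd} = 0.
\end{aligned}
\end{equation}
Most of our counterexamples come from the following observation.

\begin{lemma} \label{lem:band}
Let $n > 2w$. Any numbers $\rho_{r,r+\ell}$, for $r \in \zz/n$ and $1 \leq \ell < w$, of absolute value at most $1/(2w)$ are the entries of a positive definite $n \times n$ correlation matrix in those positions.
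\end{lemma}

\begin{proof}
Since $n > 2w$, the pair $\{r, r+\ell\}$ determines $r$ and $\ell$, so no entry is prescribed twice. Setting the other off-diagonal entries to zero gives a strictly diagonally dominant matrix.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Arithmetic along the diagonals}

We use two small lists of statements, which we read as equations through (\ref{eq:dict}). The \emph{link} of two disjoint pairs $\{a,b\}$ and $\{c,d\}$ is
$$a \ind b \mid c, \quad a \ind b \mid d, \quad c \ind d \mid a, \quad c \ind d \mid b.$$
It is a multiplicative form of Menger's pseudo-linear quadruple. The \emph{adder} on $a,b,c,d,e$ is
$$c \ind d, \quad a \ind b \mid cd, \quad a \ind e \mid c, \quad a \ind e \mid d, \quad b \ind e \mid c, \quad b \ind e \mid d.$$

\begin{lemma} \label{lem:gadgets}
Let $u, v, v' \geq 0$.
\begin{enumerate}
\item The link implies $|\rho_{ab}| = |\rho_{cd}|$. It is satisfied if $\rho_{ab} = \rho_{cd} = u$ and the other four correlations equal $\sqrt{u}$.
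\item Suppose that $|\rho_{ac}| = |\rho_{bc}| = |\rho_{de}| = v$ and $|\rho_{ad}| = |\rho_{bd}| = |\rho_{ce}| = v'$. Then the adder implies $|\rho_{ab}| = v^2 + v'^2$. It is satisfied if these six correlations are nonnegative, $\rho_{ab} = v^2 + v'^2$, $\rho_{cd} = 0$ and $\rho_{ae} = \rho_{be} = vv'$.
\end{enumerate}
\end{lemma}

\begin{proof}
The link gives $\rho_{ab}^2 = \rho_{ac}\rho_{bc}\rho_{ad}\rho_{bd} = \rho_{cd}^2$. The adder gives
$$\rho_{ac}\rho_{bc}\, v'^2 = \rho_{ae}\rho_{be} = \rho_{ad}\rho_{bd}\, v^2.$$
So the two terms of $\rho_{ab} = \rho_{ac}\rho_{bc} + \rho_{ad}\rho_{bd}$ have the same sign if $vv' \neq 0$, and otherwise one of them vanishes. The remaining claims follow by substitution.
\end{proof}

A \emph{system} in unknown sequences $u_1, \ldots, u_k$ is a finite list of equations $P = Q$, imposed for all $i \in \zz$. Here $P$ and $Q$ are nonzero polynomials in the quantities $u_j(i+l)$, $l \geq 0$, with nonnegative integer coefficients and no constant term. The system is \emph{binomial} if every $P$ and $Q$ is a monomial with coefficient one. A solution is \emph{nontrivial} if $u_1$ is not identically zero.

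\begin{prop} \label{prop:encode}
From a system one can compute a cyclic rule of order at most two, with conclusion $1 \ind 2$, such that the following hold for some $\delta > 0$ and all $n > 2w$.
\begin{enumerate}
\item If the rule fails at $n$, the system has a nontrivial $n$-periodic solution with values in $[0,1)$.
\item If the system has a nontrivial $n$-periodic solution with values in $[0,\delta]$, the rule fails at $n$.
\end{enumerate}
If the system is binomial, all premises have the form $a \ind b \mid c$.
\end{prop}

\begin{proof}
By naming intermediate results, we may assume that each equation has one of the forms
\begin{itemize}
\item[(S)] $u(i) = v(i+l)$ with $l \in \{0,1\}$,
\item[(P)] $u(i) = v(i)v'(i)$,
\item[(Q)] $u(i) = v(i)^2 + v'(i)^2$,
\end{itemize}
where the unknowns $u, v, v'$ need not be distinct. A sum is formed by introducing square roots of the summands with (P) and then applying (Q). A binomial system does not need (Q). Each new value is a continuous function of finitely many old values and vanishes when they do, so this reduction only changes $\delta$.

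We first write the premises using formal symbols $a_i$, where $a$ is a letter from a finite alphabet and $i \in \zz/n$. Each unknown $u$ gets two letters $p^u, q^u$, and we call $H_u(i) = \{p^u_i, q^u_i\}$ a \emph{home pair}. Each equation gets new letters of its own, and contributes the following statements for every $i$.
\begin{itemize}
\item[(S)] Link $\{a_i,b_i\}$ to $H_u(i)$ and to $H_v(i+l)$.
\item[(P)] Impose $a_i \ind b_i \mid c_i$. Link $\{a_i,b_i\}$, $\{a_i,c_i\}$, $\{b_i,c_i\}$ to $H_u(i)$, $H_v(i)$, $H_{v'}(i)$ respectively.
\item[(Q)] Impose the adder on $a_i,b_i,c_i,d_i,e_i$. Link $\{a_i,b_i\}$ to $H_u(i)$. Link each of $\{a_i,c_i\}$, $\{b_i,c_i\}$, $\{d_i,e_i\}$ to $H_v(i)$, and each of $\{a_i,d_i\}$, $\{b_i,d_i\}$, $\{c_i,e_i\}$ to $H_{v'}(i)$.
\end{itemize}
Finally, take one more letter $o$ and link $\{o_i, o_{i+1}\}$ to $H_{u_1}(i)$.

Call a pair of symbols \emph{used} if its members occur together in some statement. The statements are equations in numbers attached to the used pairs. Given numbers that satisfy them, let $u(i)$ be the absolute value of the number on $H_u(i)$. By Lemma \ref{lem:gadgets} this solves the system, and $u_1(i)$ is the absolute value of the number on $\{o_i,o_{i+1}\}$.

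Conversely, take a nonnegative $n$-periodic solution of the system. Put $u(i)$ on $H_u(i)$ and on every pair linked to it. Put $\sqrt{u(i)}$ on every used pair with exactly one member in $H_u(i)$. In each adder put $0$ on $\{c_i,d_i\}$, and $v(i)v'(i)$ on $\{a_i,e_i\}$ and $\{b_i,e_i\}$. These instructions are consistent: no used pair meets two home pairs, and a pair is linked to two home pairs only in (S), where their values agree. By Lemma \ref{lem:gadgets} all the statements are satisfied.

It remains to place the symbols on a single cycle. Number the letters $1, \ldots, m$ and send $a_i$ to $3 \cdot 2^a + i \in \zz/n$. The statements for $i = 0$ become a set $\cT$ of statements on $[w]$, where $w = 3 \cdot 2^m + 1$, and the whole list becomes $\cT_n$. The pair $\{o_i,o_{i+1}\}$ goes to a pair $\{r, r+1\}$. Every other used pair has the form $\{a_i, b_{i+l}\}$ with $a < b$ and $|l| \leq 1$, and goes to $\{r, r+\ell\}$ with
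$$r = 3 \cdot 2^a + i, \qquad \ell = 3(2^b - 2^a) + l, \qquad 5 \leq \ell < w.$$
The number $\ell$ determines $l$, $a$ and $b$, and then $r$ determines $i$. Thus distinct used pairs go to distinct entries of the correlation matrix. Distinct symbols may go to the same variable, but this is harmless, since the equations involve only the used pairs.

A correlation matrix that satisfies $\cT_n$ and has $\rho_{12} \neq 0$ now gives the solution required in (1). For (2), choose $\delta$ so small that all the numbers assigned above are at most $1/(2w)$. Lemma \ref{lem:band} gives a positive definite matrix that satisfies $\cT_n$ and has some $\rho_{r,r+1} \neq 0$, and a cyclic shift moves this entry to $\rho_{12}$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Periods of semialgebraic relations}

We now pass between rules of arbitrary order and period sets.

\begin{lemma} \label{lem:realize}
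For every period set $\Pi$ there is a cyclic rule $\cR$ of order at most two, with conclusion $1 \ind 2$, such that $F(\cR) = \{n \in \Pi : n > 2w\}$.
\end{lemma}

\begin{proof}
The relation defining $\Pi$ is a finite union of finite intersections of sets $\{g = 0\}$ and $\{g > 0\}$, with $g$ an integer polynomial. Replace each condition $g > 0$ by $gz^2 - 1 = 0$ with a new variable $z$, intersections by sums of squares, and unions by products. After adding the new variables to the state, we get an integer polynomial $f$ such that $n \in \Pi$ if and only if $f(x(i), x(i+1)) = 0$ has a real $n$-periodic solution. For a positive integer $D > \deg f$, write
$$t^D f\left( \frac{p-q}{t}, \frac{p'-q'}{t} \right) = P - Q,$$
where $P$ and $Q$ are nonzero forms of degree $D$ with nonnegative integer coefficients. Consider the system, with $u_1 = t$, that consists of $t(i) = t(i+1)$ and of $P = Q$ evaluated at $(t(i), p(i), q(i), p(i+1), q(i+1))$.

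In a nontrivial solution $t$ is a nonzero constant, and $x = (p-q)/t$ solves $f = 0$. Conversely, from a periodic solution $x$ we get a solution with values in $[0,\delta]$ by taking $p = t\max(x,0)$ and $q = t\max(-x,0)$ with $t > 0$ small. Now apply Proposition \ref{prop:encode}.
\end{proof}

For the converse we must express positive definiteness, which is a global condition, by a state of bounded dimension. We do this with the usual argument that bounds the Gram dimension of a graph in terms of its treewidth; see \cite{LV}.

\begin{lemma} \label{lem:isperiod}
For every cyclic rule $\cR = (\cT,s)$ there is a period set $\Pi$ such that $F(\cR) = \{n \in \Pi : n > 2w\}$.
\end{lemma}

\begin{proof}
Let $n > 2w$. We claim that $\cR$ fails at $n$ if and only if there are $\epsilon > 0$ and an $n$-periodic sequence of vectors $g_i \in \rr^{2w}$ such that all the $w \times w$ matrices
$$G_i = \epsilon I + \Gram(g_{i+1}, \ldots, g_{i+w})$$
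satisfy $\cT$ and at least one of them violates $s$. Given such data, a cyclic shift of the positive definite matrix $\epsilon I + \Gram(g_1, \ldots, g_n)$ is a counterexample.

Conversely, write a counterexample as $\epsilon I + \Gram(f_1, \ldots, f_n)$ with $\epsilon > 0$ and $f_i \in \rr^n$. For $2w \leq j \leq n$ let $J_j = [w] \cup \{j-w+1, \ldots, j\}$. We choose $g_1, \ldots, g_n \in \rr^{2w}$ so that the $g_i$ and the $f_i$ have the same Gram matrix on each $J_j$. This is possible for $J_{2w} = [2w]$. For $j > 2w$, take an isometric copy in $\rr^{2w}$ of the $2w$ vectors $f_i$, $i \in J_j$. Since $J_j \setminus \{j\} \subseteq J_{j-1}$, an orthogonal map carries all but the last of them to the vectors $g_i$ already chosen, and we let $g_j$ be the image of the last. Every cyclic interval of length $w$ lies in some $J_j$, which proves the claim.

Some $G_i$ violates $s$ if and only if there is a real $n$-periodic sequence $h$ with $h(i+1) = h(i) + 1$ whenever $G_i$ satisfies $s$. All the conditions are now given by one semialgebraic relation over $\qq$ between consecutive states $(\epsilon, h(i), g_{i+1}, \ldots, g_{i+w})$.
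\end{proof}

The next lemma supplies arithmetic examples of period sets.

\begin{lemma} \label{lem:dioph}
Let $f$ be an integer polynomial, and let $D$ be the set of $m \in \nn$ for which $f(m, 2^m, y_1, \ldots, y_k) = 0$ has a solution in integers $0 \leq y_j < 2^m$. Then $\bigcup_{m \in D} m\nn$ is a period set.
\end{lemma}

\begin{proof}
From a state $(m,j,M,y) \in \rr^{3+k}$ allow two kinds of steps, each with an arbitrary $\beta \in \{0,1\}^k$. A \emph{count} leads to $(m, j+1, 2M, 2y+\beta)$. A \emph{reset} leads to $(m,1,2,\beta)$, and is allowed only if $j = m$ and $f(m,M,y) = 0$. A periodic sequence must contain a reset, since counts increase $j$. After a reset and $j-1$ counts the state is $(m,j,2^j,y)$, where $y$ can be any vector of integers in $[0,2^j)$. So in an $n$-periodic sequence we have $m \in D$, the resets are exactly $m$ steps apart, and $m$ divides $n$. Conversely, each $m \in D$ gives an $m$-periodic sequence.
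\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Lengthening counterexamples with Hadamard products}

Fix a rule $(\cT,s)$ of order at most one. We record correlations in a sequence $x(i) = (\rho_{i,i+1}, \ldots, \rho_{i,i+w-1})$, and call $x[i] = (x(i+1), \ldots, x(i+w))$ a \emph{window}. The premises and the conclusion, shifted by $i$, are equations of the form $\alpha = 0$ or $\alpha = \beta\gamma$ among the entries of $x[i]$. In this subsection, a sequence $x : \zz \to \rr^{w-1}$ is a \emph{solution} if all its windows satisfy the equations of $\cT$. It is \emph{proper} if its entries lie in $(-1,1)$. If $x$ and $x'$ are solutions, then so are $|x|$, $\sgn x$ and the Hadamard product $x \ast x'$, all taken entrywise.

\begin{lemma} \label{lem:proper}
The rule fails at $n > 2w$ if and only if there is a proper $n$-periodic solution $x$ such that $x[0]$ violates the equation of $s$.
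\end{lemma}

\begin{proof}
A counterexample gives such a solution. Conversely, raising all entries to an odd power does not change which equations $\alpha = 0$ and $\alpha = \beta\gamma$ hold. For a large odd power, Lemma \ref{lem:band} applies.
\end{proof}

To change the period of a solution we treat its signs, its support and its magnitudes separately. The magnitudes are handled by the following lemma, which rests on the standard splitting of a linear system into autonomous and controllable parts \cite{PW}. Let $S$ be the shift operator, $(Sy)(i) = y(i+1)$.

\begin{lemma} \label{lem:linear}
For every matrix $A$ over $\rr[S,S^{-1}]$ there is $L_A \in \nn$ with the following property. Let $y \in \ker A$ be a positive $n$-periodic sequence of vectors, and let $J \subset \zz$ be finite. Then there are positive sequences $y', \bar y \in \ker A$ such that $\bar y$ is $\gcd(n,L_A)$-periodic, $y' = y$ on $J$, and $y' = \bar y$ outside a finite set.
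\end{lemma}

\begin{proof}
The ring $\rr[S,S^{-1}]$ is a principal ideal domain, so there is a Smith form $A = UDW$ with $U$ and $W$ invertible. Let $\delta_1, \ldots, \delta_r$ be the nonzero diagonal entries of $D$. Choose $L_A$ so that $\zeta^{L_A} = 1$ for every root of unity $\zeta$ that is a zero of some $\delta_j$, and put $g = \gcd(n,L_A)$.

For $j \leq r$, the $j$th coordinate of $Wy$ is annihilated by $\delta_j$ and by $S^n - 1$. The greatest common divisor of these polynomials divides $S^g - 1$, so this coordinate is $g$-periodic. Let $\bar y$ be the average of $y, S^g y, \ldots, S^{n-g} y$. It is a positive $g$-periodic element of $\ker A$, and the first $r$ coordinates of $z = W(y - \bar y)$ vanish. Therefore
$$y' = \bar y + W^{-1}(\phi z)$$
lies in $\ker A$ for every scalar sequence $\phi$.

Take $\phi : \zz \to [0,1]$ finitely supported, equal to $1$ on a long interval around $J$, and with $|\phi(i+1) - \phi(i)| \leq \eta$ for all $i$. The matrix $W^{-1}$ involves only finitely many powers of $S$. Hence $y' = y$ on $J$, and $y' = \bar y$ outside a finite set. Since $z$ is bounded, we also have
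$$y'(i) = (1-\phi(i))\,\bar y(i) + \phi(i)\, y(i) + O(\eta)$$
uniformly in $i$. The entries of $y$ and $\bar y$ are bounded away from zero, so $y'$ is positive for small $\eta$.
\end{proof}

We also recall the cyclic structure of a finite strongly connected digraph with at least one edge \cite[\S 4.5]{LM}. Its \emph{period} $p$ is the greatest common divisor of the lengths of its closed walks. Its vertices fall into classes $H_j$, $j \in \zz/p$, such that every edge leaving $H_j$ ends in $H_{j+1}$. From any vertex to any vertex of the same class there are walks of every sufficiently large length divisible by $p$.

\begin{lemma} \label{lem:lengthen}
There is $L \in \nn$, depending only on the rule, with the following property. If $x$ is a proper $n$-periodic solution, then for every sufficiently large multiple $N$ of $\gcd(n,L)$ there is a proper $N$-periodic solution $x'$ with $x'[0] = x[0]$.
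\end{lemma}

\begin{proof}
Let $\Gamma$ be the finite digraph whose vertices are the windows with entries in $\{0,\pm 1\}$ that satisfy $\cT$, and whose edges are the pairs of vertices of the form $(\xi_1, \ldots, \xi_w) \to (\xi_2, \ldots, \xi_{w+1})$. Its bi-infinite walks are the solutions with entries in $\{0,\pm1\}$. Let $\Gamma_+$ be the subgraph induced on the windows with entries in $\{0,1\}$. The Hadamard product of two walks of equal length in $\Gamma_+$ is again a walk in $\Gamma_+$.

\emph{Signs.} The solution $\sgn x$ is a closed walk of length $n$ in a strong component of $\Gamma$, whose period $p_0$ therefore divides $n$. For every large multiple $N$ of $p_0$ we get an $N$-periodic solution $\varepsilon$ with entries in $\{0,\pm1\}$ and $\varepsilon[0] = \sgn x[0]$.

\emph{Support.} Let $u = |\sgn x|$, and let $H$ be the strong component of $\Gamma_+$ that contains its windows. The period $p$ of $H$ divides $n$. Number the classes of $H$ so that $u[j] \in H_j$.

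Each $H_j$ is closed under $\ast$. Indeed, given $\xi, \xi' \in H_j$, take walks from $u[j]$ to $\xi$ and to $\xi'$ of a common length divisible by $p$. Their product is a walk from $u[j] \ast u[j] = u[j]$ to $\xi \ast \xi'$. A walk back is found in the same way, so $\xi \ast \xi' \in H_j$.

Let $m_j \in H_j$ be the product of all elements of $H_j$. Every vertex of $H$ has an incoming and an outgoing edge in $H$, and every vertex is idempotent. So the product of all edges from $H_j$ to $H_{j+1}$ is an edge from $m_j$ to $m_{j+1}$. This gives a $p$-periodic solution $\bar u$ with $\bar u[j] = m_j$, and $\bar u \ast u = \bar u$. It is determined by $H$ and the numbering of the classes, so only finitely many $\bar u$ occur for our rule. By walking from $m_0$ to $u[0]$ and back, we get a solution $u'$ with entries in $\{0,1\}$ such that $u'[0] = u[0]$, and $u' = \bar u$ outside some interval $[-K,K] \supseteq [w]$.

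\emph{Magnitudes.} Consider the nonnegative sequences with the same support as $\bar u$, and write their nonzero entries as $e^{-y}$. Since $\bar u$ is a solution, every equation that involves an entry outside the support reads $0 = 0$. The other equations are linear and homogeneous in $y$. If we group $p$ consecutive positions into one, they take the form $Ay = 0$ for a matrix $A$ over $\rr[S,S^{-1}]$ that depends only on $\bar u$ and $p$. Properness means that $y > 0$.

Apply Lemma \ref{lem:linear} to the solution $|x| \ast \bar u$, which has this support and is $(n/p)$-periodic after grouping. Put $g = p \gcd(n/p, L_A) = \gcd(n, pL_A)$. We obtain a proper solution $z$ that equals $|x| \ast \bar u$ on $[-K-w, K+w]$, and equals a proper $g$-periodic solution $\bar z$ outside a finite set. (If $\bar u = 0$, take $z = \bar z = 0$ and $L_A = 1$.)

\emph{Splicing.} Let $z'$ equal $|x| \ast u'$ on $[-K,K]$ and $z$ elsewhere. Then $z' = |x| \ast u'$ on all of $[-K-w,K+w]$. Each window lies within this larger interval or avoids $[-K,K]$, so $z'$ is a proper solution. It satisfies $z'[0] = |x|[0]$, and it agrees with $\bar z$ outside a finite interval $I \supseteq [w]$.

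Let $N$ be a large multiple of $g$, and overwrite $\bar z$ on each interval $I + jN$, $j \in \zz$, with a copy of $z'|_I$. No window meets two of these intervals, so the result $z''$ is a proper $N$-periodic solution. If $p_0$ also divides $N$, then $x' = \varepsilon \ast z''$ is the required solution.

Finally, let $L$ be a common multiple of the finitely many possible numbers $p_0$ and $pL_A$. Then $p_0$ and $g$ both divide $\gcd(n,L)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Periodic linear programs}

It remains to construct rules of order one. A \emph{linear problem} has unknown sequences $y_1, \ldots, y_k$ of positive real numbers, and finitely many constraints. Each constraint is a homogeneous linear equation or strict inequality, with rational coefficients, in the quantities $y_j(i+l)$, $l \geq 0$. It is either \emph{global}, meaning imposed for all $i$, or \emph{initial}, meaning imposed for $i = 0$ only.

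\begin{lemma} \label{lem:lp}
From a linear problem one can compute a cyclic rule, with premises of the form $a \ind b \mid c$ and conclusion $1 \ind 2$, which fails at $n > 2w$ if and only if the problem has an $n$-periodic solution.
\end{lemma}

\begin{proof}
With positive slack sequences we turn all constraints into equations. After clearing denominators and adding terms to both sides, each side is a nonzero form with nonnegative integer coefficients. The substitution $x_j = e^{-y_j}$ makes each constraint an equation $P = Q$ between monomials. We form a binomial system with further unknowns $u_1 = t$, $c$ and $z_0, \ldots, z_k$. It contains $P = Q$ for each global constraint, $t(i)P = t(i)Q$ for each initial constraint, and
$$c(i) = c(i+1), \qquad t(i) = c(i)z_0(i), \qquad c(i) = x_j(i)z_j(i) \quad (1 \leq j \leq k).$$

Take a nontrivial $n$-periodic solution with values in $[0,1)$, shifted so that $t(0) \neq 0$. Then $c$ is a positive constant, all $x_j(i)$ lie in $(0,1)$, and $y_j = -\log x_j$ solves the problem. Conversely, given an $n$-periodic solution of the problem, choose a constant $c$ with $0 < c < \min_{i,j} x_j(i)$. Let $t(i) = c/2$ if $n$ divides $i$, and $t(i) = 0$ otherwise. This determines a nontrivial solution of the system with values in $[0,1)$, and a large entrywise power of it has values in $[0,\delta]$. Now apply Proposition \ref{prop:encode}.
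\end{proof}

A two-counter machine has finitely many states and two counters $c_1, c_2$, which start at zero. Each state either increments a counter and jumps, or tests a counter and jumps according to whether it is zero, decrementing it if not. The exception is a halting state, which jumps to itself. It is undecidable whether the halting state is reached \cite{Minsky}. The first two steps of the next proof use known ideas: simulation of a machine by a piecewise linear map, as in \cite{SS}, and removal of subtraction by an offset, as in \cite{BKNPS}.

\begin{lemma} \label{lem:machine}
From a two-counter machine one can compute a linear problem which has no periodic solution if the machine does not halt, and has an $n$-periodic solution for all large $n$ if it does.
\end{lemma}

\begin{proof}
In this proof we write time as a subscript. Maxima and inequalities of vectors are entrywise.

Encode a configuration by a vector $z$ that lists the counters, the indicator $e_\sigma$ of each state $\sigma$, and the number $b_\sigma = \max(e_\sigma - c_j, 0)$ for each state $\sigma$ that tests a counter $c_j$. Then $b_\sigma$ and $e_\sigma - b_\sigma$ are the indicators of the two outcomes of the test. So the next counters and state indicators, which are nonnegative, are integer linear functions of $z$. Hence the run satisfies $z_{i+1} = \max(Az_i, 0)$ for an integer matrix $A$, and $z_0$ has entries in $\{0,1\}$.

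Write $A = A^+ - A^-$ with $A^+, A^-$ nonnegative integer matrices, and put
$$B = \frac1K \begin{pmatrix} A^+ & A^- \\ A^- & A^+ \end{pmatrix}, \qquad
C = \frac1K \begin{pmatrix} A^- & A^+ \\ A^- & A^+ \end{pmatrix},$$
where $K \in \nn$ is so large that all row sums are at most $1/2$. Define $v_0 = (z_0, 0)$ and $v_{i+1} = \max(Bv_i, Cv_i)$. Then $0 \leq v_i \leq 2^{-i}\one$, where $\one$ is the vector of ones. Writing $v_i = (p_i,q_i)$, we have $p_{i+1} - q_{i+1} = K^{-1}\max(A(p_i - q_i), 0)$, so $p_i - q_i = K^{-i}z_i$.

Let $\alpha$ be $\one$ plus the unit vector of the halting indicator in the second half of the coordinates. Let $\beta$ be $\one$ plus the corresponding unit vector in the first half. Set
$$W_\alpha = \sum_{i \geq 0} 2^{-i}\, \alpha \cdot v_i, \qquad W_\beta = \sum_{i \geq 0} 2^{-i}\, \beta \cdot v_i.$$
Then $W_\alpha < W_\beta$ if the machine halts, and $W_\alpha = W_\beta$ otherwise.

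Our linear problem has scalar unknowns $\kappa, h$ and vector unknowns $y, \lambda, \mu$. The global constraints are
\begin{gather*}
\kappa_{i+1} = \kappa_i, \qquad y_{i+1} > By_i, \qquad y_{i+1} > Cy_i, \qquad h_i > \alpha \cdot y_i + \tfrac12 h_{i+1}, \\
\lambda_i + \mu_i < \kappa_i\beta + \tfrac12 ( B^T\lambda_{i+1} + C^T\mu_{i+1} ).
\end{gather*}
The initial constraints are $y_0 > \kappa_0 v_0$ and
\begin{equation} \label{eq:gap}
h_0 < (\lambda_0 + \mu_0) \cdot v_0.
\end{equation}
For $i \geq 0$ we abbreviate $m_i = (\lambda_i + \mu_i) \cdot v_i$.

Suppose there is a periodic solution, and scale it so that $\kappa = 1$. By induction $y_i \geq v_i$ for all $i \geq 0$, and so $h_0 \geq W_\alpha$. Moreover,
\begin{equation} \label{eq:dual}
m_i \leq \beta \cdot v_i + \tfrac12 ( \lambda_{i+1} \cdot Bv_i + \mu_{i+1} \cdot Cv_i ) \leq \beta \cdot v_i + \tfrac12 m_{i+1}.
\end{equation}
The $m_i$ are bounded, so $m_0 \leq W_\beta$. Now (\ref{eq:gap}) gives $W_\alpha < W_\beta$, and the machine halts.

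Suppose conversely that the machine halts. We first construct nonnegative $n$-periodic sequences. Put $\kappa = 1$ and, for $0 \leq i < n$,
$$y_i = \sum_{j \geq 0} v_{i+jn}, \qquad h_i = \sum_{j \geq 0} 2^{-j}\, \alpha \cdot y_{i+j},$$
where $y$ is extended periodically in the second sum. Put $\lambda_{n-1} = \mu_{n-1} = 0$. For $i = n-2, \ldots, 0$ in turn, let
$$\lambda_i + \mu_i = \beta + \tfrac12 ( B^T\lambda_{i+1} + C^T\mu_{i+1} ).$$
For $i \geq 1$ we split this sum so that $\lambda_i$ is supported on the coordinates where $v_i$ equals $Bv_{i-1}$, and $\mu_i$ on the others. For $i = 0$ we take $\mu_0 = 0$.

These sequences satisfy the weak forms of all constraints other than (\ref{eq:gap}). This includes the step from $n-1$ to $0$, because $By_{n-1}$ and $Cy_{n-1}$ are at most $\sum_{j \geq 1} v_{jn} \leq y_0$, and $\lambda_{n-1} + \mu_{n-1} = 0$. Equality holds in (\ref{eq:dual}) for $0 \leq i \leq n-2$, and $m_{n-1} = 0$, so $m_0 \to W_\beta$ as $n \to \infty$. We also have $y_i \leq 2 \cdot \one$, and $y_i \to v_i$ for each fixed $i \geq 0$, so $h_0 \to W_\alpha$. Hence (\ref{eq:gap}) holds for all large $n$.

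The positive constant sequences $\kappa = 1$, $y = 2 \cdot \one$, $h = 5\,\alpha \cdot \one$, $\lambda = \mu = \frac14 \one$ satisfy all constraints other than (\ref{eq:gap}). Adding a small positive multiple of them to the sequences above gives a solution of the linear problem.
\end{proof}

\medskip

\noindent \emph{Proof of Theorem \ref{thm:main}.} Part (2) follows from Lemmas \ref{lem:realize} and \ref{lem:isperiod}.

For part (1), let $\cR$ have order at most one and take $L$ from Lemma \ref{lem:lengthen}. The set $D = \{\gcd(n,L) : n \in F(\cR)\}$ is finite, and $F(\cR) \subseteq \bigcup_{d \in D} d\nn$. By Lemmas \ref{lem:proper} and \ref{lem:lengthen}, $F(\cR)$ contains all large multiples of each $d \in D$. So $F(\cR) \approx \bigcup_{d \in D} d\nn$.

Conversely, let $d_1, \ldots, d_k$ be given. If some $d_j = 1$, take the rule with no premises and conclusion $1 \ind 2$. Otherwise let $\psi = (S-1)\prod_j \Phi_{d_j}(S)$, where $\Phi_d$ is the $d$th cyclotomic polynomial. Consider the linear problem with global constraint $\psi y = 0$ and initial constraint $y(0) > y(1)$. If $d_j$ divides $n$, then $y(i) = 2 + \cos(2\pi i/d_j)$ is an $n$-periodic solution. If no $d_j$ divides $n$, then $\gcd(\psi, S^n - 1) = S - 1$, so every $n$-periodic $y$ with $\psi y = 0$ is constant and violates the initial constraint. Lemma \ref{lem:lp} gives the required rule. \qed

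\medskip

\noindent \emph{Proof of Corollary \ref{cor:primes}.} Apply Lemma \ref{lem:dioph} to the equations
$$m = (y_1+2)(y_2+2) \qquad \mbox{and} \qquad 2^m - 1 = (y_1+2)(y_2+2).$$
The resulting sets $D$ consist of the $m$ for which $m$, respectively $2^m - 1$, is composite. Both are closed under taking multiples, so both are period sets, and Lemma \ref{lem:realize} gives the two rules. A finite union of sets $d\nn$ that contains the squares of all large primes must have some $d = 1$, and then it contains all primes. By Theorem \ref{thm:main}(1), no rule of order at most one fails at exactly the composite numbers $n > 2w$. \qed

\medskip

\noindent \emph{Proof of Theorem \ref{thm:undec}.} Apply Lemma \ref{lem:lp} to the linear problem of Lemma \ref{lem:machine}. \qed

\begin{rmk}
A rule of order at most one with conclusion $1 \ind 2$ fails at the same lengths for strictly positive binary distributions as for regular Gaussians. This follows from the constructions of \cite{CMZ}. A strictly positive binary distribution has a positive definite correlation matrix, in which $a \ind b$ is equivalent to $\rho_{ab} = 0$ and $a \ind b \mid c$ implies $\rho_{ab} = \rho_{ac}\rho_{bc}$. Conversely, replace a Gaussian counterexample by a large odd Hadamard power of its correlation matrix. Then $2^{-n}(1 + \sum_{a<b}\rho_{ab}\,\xi_a\xi_b)$ is a strictly positive distribution on $\xi \in \{\pm1\}^n$ with these correlations. When $\rho_{ab} = \rho_{ac}\rho_{bc}$, its marginal on $a,b,c$ factors as $\frac18(1+\rho_{ac}\xi_a\xi_c)(1+\rho_{bc}\xi_b\xi_c)$. So Theorem \ref{thm:undec}, and Theorem \ref{thm:main}(1) for rules with conclusion $1 \ind 2$, also hold for strictly positive binary distributions.
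\end{rmk}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\end{document}
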